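# The Exact Exponent of Residual Confounding by Indication in Two-Stage Logistic LAGO Trials with a Small First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed center effects protect a Learn-As-you-GO (LAGO) trial against unmeasured center characteristics when a few centers each enroll many participants. We determine how much of this protection remains when there are many centers and each may react to its own interim outcomes. We consider a two-stage logistic model with a control arm and non-collinear intervention arms. Each center enrolls $m$ participants in stage 2 and $r=o(m)$ in stage 1. Let $\Delta>0$ be the log odds ratio between the strongest and weakest package available to a center. Suppose the center effects have a positive continuous density and the packages have densities bounded above and away from zero. Then the intervention effects compatible with the distribution of the data form a set of diameter $\exp\{-(\kappa(\Delta)+o(1))m\}$. We find $\kappa$ explicitly for every $\Delta>0$. With one component and only two packages, the exponent is $2\log\coth(\Delta/8)$. When the largest admissible $\Delta$ is at most 2, a weighted Mantel–Haenszel estimator attains the exponent $\kappa$, and $m=\log J/(2\kappa)$ is the sharp threshold for estimation at the parametric rate with $J$ centers.

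*Keywords:* feedback, incidental parameters, partial identification, minimax lower bounds.

## 1 Introduction

A LAGO trial revises a multicomponent intervention package between stages, using the outcomes collected so far. Nevo et al. (2021) developed the theory for binary outcomes, and Bing et al. (2025) for continuous outcomes. Bui et al. (2026) added fixed center effects, so that unmeasured characteristics may affect both a center's package and its outcomes. They prove consistency and asymptotic normality, also for logistic regression, when the number of centers is fixed and the centers grow.

This leaves open how small the centers can be when there are many of them. The question matters once learning takes place within centers, for example when a center with poor stage 1 outcomes intensifies its package. The package then depends on both the center effect and the sampling error of stage 1.

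Econometricians call this dependence heterogeneous feedback. Bonhomme et al. (2023) show that it destroys point identification in the fixed effects logit model with a binary covariate and one outcome per period. They ask how wide the identified set is, and compute examples. Botosaru et al. (2026) give further computational methods, and Bonhomme et al. (2026) characterize the exact moment conditions that survive feedback. Without feedback, Davezies et al. (2021), Dhaene and Weidner (2023) and Beyhum et al. (2026) use approximate moment conditions, and the last of these obtain exponentially small bias for average effects. These works do not give an exact rate under feedback.

We find the exact exponent for two-stage trials whose first stage is small relative to the second. It holds at every distribution satisfying the density conditions below, and for every nonzero effect. For moderate effects it also determines the minimax risk. Best polynomial approximation of the success probability does not attain this exponent, because the function being approximated must itself be optimized.

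That optimization turns out to be a control problem for a tridiagonal matrix. We solve it by the moment method of Fattorini and Russell (1971), with multipliers of the kind used by van der Maas (1954). The passage from approximation to indistinguishable models is the duality familiar from Lepski et al. (1999).

Section 2 gives the assumptions and results. Section 3 illustrates the exponents, and Section 4 discusses their limits. Complete proofs are in Appendices A–E.

## 2 LAGO Notation and Assumptions

There are $J$ centers, divided equally among arms $g=0,\dots,P$. In stage 1, center $j$ records $S_j$ successes among $r$ participants; write $\hat p_j=S_j/r$. It then changes its package by $A_j\in\mathbb R^P$ and records binary outcomes $Y_{1j},\dots,Y_{mj}$. The effect of the stage 1 package is absorbed into the center effect $\gamma_j$.

**Assumption 1 (Main Model).** Given the center effects, the stage 1 outcomes are independent with success probabilities $p_j=\operatorname{expit}(\gamma_j)$. Given also the stage 1 data and all packages, the $Y_{ij}$ are independent with success probabilities
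$$q_j=\operatorname{expit}(\gamma_j+\eta^*+\beta^{*\top}A_j).$$
The parameter $\theta^*=(\beta^*,\eta^*)$ lies in a compact box $\Theta$ with nonempty interior.

**Assumption 2 (Feasible Packages).** In arm $g$, $A_j\in\mathcal A_g$. Here $\mathcal A_0=\{0\}$, and $\mathcal A_g=\bar a_g+\mathcal K$ for $g\ge1$, where $\mathcal K$ is a compact box with nonempty interior, centered at 0. The packages may otherwise depend arbitrarily on the center effects and the stage 1 data.

**Assumption 3 (No Multicollinearity).** Any vectors $a_1\in\mathcal A_1,\dots,a_P\in\mathcal A_P$ are linearly independent.

For $P=1$, Assumption 3 says that the dose interval excludes 0.

*Remark 1.* Bui et al. (2026) mainly treat a recommendation common to all centers. Our lower bounds use feedback from a center's own outcomes. Any such feedback can arise from a recommendation that is one-to-one in $S_j$, followed by a deviation determined by unmeasured center characteristics.

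Let $\Delta(\beta)=2\max_{a\in\mathcal K}\beta^\top a$ and $\bar\Delta=\max_\Theta\Delta(\beta)$. Define
$$\kappa(\Delta)=\max_{u>0}\left\{\frac2\pi\int_0^{\min(u,1)}\operatorname{arcosh}\frac uy\,\operatorname{arcosh}\frac1y\,dy-\frac{u\Delta}4\right\}.\tag{2.1}$$
Appendix A shows that $\kappa$ is positive, continuous and decreasing, and that
$$\log(16/\Delta)-\Delta^2/300\le\kappa(\Delta)\le\log(16/\Delta)\qquad(0<\Delta\le2).\tag{2.2}$$
Throughout, the constants $c,C>0$ do not depend on $J$, $r$ or $m$.

### 2.1 Nearly unbiased estimating equations for $\theta$

Write $q=\operatorname{expit}z$. Polynomials $R_\delta$ of degree below $m$ are *weights with error $\omega$ on a set $\mathcal D$* if
$$|qR_\delta(q)-f(z+\delta)|\le\omega q\qquad(z\in\mathbb R,\ \delta\in\mathcal D)\tag{2.3}$$
for some function $f(z)=qR(q)$ with $|R-1|\le1/4$ and $|R'|\le1/4$ on $[0,1]$.

For center $j$ in arm $g$, with $\bar a_0=0$, put
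$$\lambda_j=\eta+\beta^\top A_j,\qquad t_g=\eta+\beta^\top\bar a_g,\qquad\delta_j=t_g-\lambda_j.$$
Then $|\delta_j|\le\Delta(\beta)/2$. Consider the polynomial
$$q\mapsto R_{\delta_j}(q)\{(1-\hat p_j)q-e^{\lambda_j}\hat p_j(1-q)\}.\tag{2.4}$$
Its degree is at most $m$, so its value at $q_j$ has a unique unbiased estimator symmetric in $Y_{1j},\dots,Y_{mj}$. Call this estimator $\psi_j(\theta)$. In the control arm we use the weight 1, which gives the estimating function of Mantel and Haenszel (1959).

Let $\Psi(\theta)$ be the vector of arm averages of the $\psi_j(\theta)$, and let $\hat\theta$ minimize $\|\Psi\|$ over $\Theta$.

**Theorem 1 (Nearly unbiased estimating equations).** *Under Assumptions 1–2, for each $\varepsilon>0$ and all large $m$, there are weights such that*
$$|E\psi_j(\theta^*)|\le Ce^{-(\kappa(\bar\Delta)-\varepsilon)m}$$
*for all center effects and all feedback.*

Condition (2.3) makes the conditional mean of $\psi_j(\theta^*)$ almost free of $A_j$. It is an approximate form of the feedback robustness of Bonhomme et al. (2026). Appendix B constructs the weights.

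### 2.2 Identification of $\beta$

**Assumption 4 (Regular Population).** Centers are independent, and identically distributed within arms. In each arm, $\gamma_j$ has a positive continuous density on $\mathbb R$. In each intervention arm, $A_j$ has a conditional density $h(a\mid\gamma,s)$ on $\mathcal A_g$, given $\gamma_j=\gamma$ and $S_j=s$, with $0<h_0\le h\le h_1<\infty$. Finally, $\theta^*$ is interior to $\Theta$ and $\beta^*\ne0$.

The center effect densities, $h_0$, $h_1$ and $\theta^*$ stay fixed as $r$ and $m$ vary.

The identified set $\mathcal I_{r,m}$ consists of all $\beta$ for which some model satisfying Assumptions 1–2 gives the same distribution of a center's data in every arm. Such a model may have any distribution of center effects and any feedback.

**Theorem 2 (Exact exponent).** *Under Assumptions 1–4, let $\kappa=\kappa(\Delta(\beta^*))$. For each $\varepsilon>0$ there are $c,C$ such that, for all $r,m\ge1$,*
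$$\{\beta:\|\beta-\beta^*\|\le ce^{-(\kappa+\varepsilon)m-Cr}\}\subset\mathcal I_{r,m}\subset\{\beta:\|\beta-\beta^*\|\le Ce^{-(\kappa-\varepsilon)m}\}.$$
*In particular, if $r=o(m)$, then $m^{-1}\log\operatorname{diam}\mathcal I_{r,m}\to-\kappa$.*

The outer bound follows from the estimating equations. To prove the inner bound, we show that no nonconstant function can have all its shifts in an interval approximated at a better exponent than $\kappa$. The Hahn–Banach theorem then supplies a change in the feedback that exactly hides a change in $\beta$ (Appendix C).

**Theorem 3 (Two packages).** *Let $P=1$. Assume 1–4, except that in the intervention arm $A_j$ is always an endpoint of $\mathcal A_1$, each endpoint having conditional probability at least $h_0$. Then Theorem 2 holds with $\kappa$ replaced by $2\log\coth\{\Delta(\beta^*)/8\}$.*

### 2.3 Optimal rate of estimation

We now treat the center effects as fixed. Let $\mathcal R$ be the minimax value of $E\|\tilde\beta-\beta^*\|$ over all estimators $\tilde\beta$. The supremum is over $\theta^*\in\Theta$, all feedback allowed by Assumption 2, and all center effects such that at least half of those in each arm lie in $[-1,1]$. The last condition excludes trials whose outcomes are almost deterministic.

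**Theorem 4 (Minimax risk).** *Under Assumptions 1–3, suppose $\bar\Delta\le2$, and let $\kappa=\kappa(\bar\Delta)$. For each $\varepsilon>0$ there are $c,C$ such that, for all $J$ and $1\le r\le m$,*
$$c\{(Jr)^{-1/2}+e^{-(\kappa+\varepsilon)m-Cr}\}\le\mathcal R\le C\{(Jr)^{-1/2}+e^{-(\kappa-\varepsilon)m}\}.$$
*For large $m$, $\hat\beta$ attains the upper bound. Consequently, if $J\to\infty$, $r=o(m)$ and $m/\log J\to\vartheta\in(0,\infty)$, then*
$$\mathcal R=J^{-\min(1/2,\ \vartheta\kappa)+o(1)}.$$
*The rate $(Jr)^{-1/2}$ is attained if $\vartheta>1/(2\kappa)$, and no estimator attains it if $\vartheta<1/(2\kappa)$.*

The proof shows that $(Jr)^{-1/2}$ cannot be improved even when all packages are fixed in advance.

### 2.4 Confidence sets

**Theorem 5 (Asymptotic normality).** *In the setting of Theorem 4, let the centers be independent, $J\to\infty$, $r\le m$, and $\liminf m/\log J>1/(2\kappa)$. Use the weights of Theorem 1 with $\varepsilon$ sufficiently small. Then the statistics*
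$$Z_g(\theta^*)=\sum_{j\in\text{arm }g}\psi_j(\theta^*)\Big/\Big\{\sum_{j\in\text{arm }g}\psi_j(\theta^*)^2\Big\}^{1/2},\qquad g=0,\dots,P,$$
*converge in distribution to independent standard normal variables.*

Thus $\{\theta\in\Theta:\sum_gZ_g(\theta)^2\le\chi^2_{0.95,P+1}\}$ has asymptotic coverage 95%. The packages need not converge.

## 3 Illustrative Example

Take one component and a small first stage. The table gives the asymptotic factor gained per additional stage 2 participant in each center.

| $\Delta$ | Approximating $f=\operatorname{expit}$ | Optimal, dose interval | Optimal, two packages |
|---|---|---|---|
| 0.5 | 16.0 | 31.9–32 | 256.7 |
| 1 | 8.0 | 15.9–16 | 64.7 |
| 2 | 4.1 | 7.8–8 | 16.7 |

The second column is $\coth(\Delta/8)$, from Chebyshev's formula for the best approximation of a simple pole (Achieser, 1956). The last two columns come from (2.2) and Theorem 3. For these effect sizes, optimizing $f$ reduces the bias by roughly a further factor $2^m$. Restricting centers to two packages reduces it much more.

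## 4 Discussion

For binary outcomes, fixed center effects cannot remove all confounding once centers react to their own results. Theorems 2 and 3 give the exact exponent of what remains. Theorem 4 converts it into the number of centers a trial can support at the parametric rate, namely $\exp\{(2\kappa+o(1))m\}$.

Three restrictions remain. The exponents match only when $r=o(m)$, and we do not find the exponent for stages of comparable size. Theorems 4 and 5 require $\bar\Delta\le2$, an odds ratio of at most about 7.4 within an arm, because our variance bound uses it. We also treat only two stages. We have not tracked the multiplicative constants, so the threshold should not be used as a sample size formula.

# Supplementary Materials

**Summary.** Appendix A studies the matrix that generates shifts of the log odds. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E proves Theorems 4 and 5. We use these classical facts, where $T_n$ is the Chebyshev polynomial.

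- If a real polynomial $p$ of degree $n$ is bounded by 1 on $[-1,1]$, then $|p'|\le n^2$ there, and $|p|\le|T_n|$ on the rest of $\mathbb R$ (Achieser, 1956).
- If $F$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, then $\|F'\|_\infty\le\tau\|F\|_\infty$ on $\mathbb R$. If $F$ is also integrable, then $F(\xi)=\int_{-\tau}^\tau\check F(\delta)e^{i\delta\xi}d\delta$ with $\|\check F\|_\infty\le\|F\|_1$ (Boas, 1954).
- A centered U-statistic of order $n$ in $m$ i.i.d. variables, with kernel bounded by 1, has $L^4$ norm at most $C\sqrt{n/m}$ (by the tail bound of Hoeffding, 1963).

## A The Shift Matrix

Let $\chi_n(z)=T_n(\tanh(z/2))=T_n(2q-1)$, and let $\mathcal V_m$ be the span of $\chi_0,\dots,\chi_m$. This is the space of functions with an unbiased estimator from $m$ Bernoulli($q$) outcomes. Differentiation gives
$$\chi_n'=\tfrac n4(\chi_{n-1}-\chi_{n+1}).\tag{A.1}$$
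Suppose $f$ is analytic as a function of $q\in[0,1]$, and write $f(z+\delta)=\sum_nc_n(\delta)\chi_n(z)$. Then
$$4c_n'=(n+1)c_{n+1}-(n-1)c_{n-1}\qquad(n\ge1).\tag{A.2}$$
With $v_n=(-i)^{n-1}\sqrt n\,c_n$ and $\alpha_n=\sqrt{n(n+1)}/4$, this reads $v_n'=i(\alpha_nv_{n+1}+\alpha_{n-1}v_{n-1})$.

Let $H$ be the $N\times N$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\alpha_1,\dots,\alpha_{N-1}$. Its eigenvalues $\xi_k$ are simple, symmetric about 0, and lie in $(-N/2,N/2)$. Let $u_k$ be real orthonormal eigenvectors and $e_n$ the coordinate vectors. Put
$$M(\xi)=\det(\xi-H)\big/(\alpha_1\cdots\alpha_{N-1}).$$
The $(N,1)$ entry of $(\xi-H)^{-1}$ is $1/M(\xi)$. Taking residues gives
$$u_k(1)u_k(N)=1/M'(\xi_k).\tag{A.3}$$

Let $\rho(y)=\frac2\pi\operatorname{arcosh}\frac1{2|y|}$ for $|y|<1/2$, and 0 elsewhere. This is the density of $\frac12U\cos(\pi U')$ for independent uniform $U,U'$ on $[0,1]$. Define
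$$L_N(\zeta)=\frac1N\log|M(N\zeta)|,\qquad L(\zeta)=\frac12\int\log|1-\zeta^2/y^2|\,\rho(y)\,dy.$$

**Lemma 1.**

*(a) For $0\le\sigma<\pi$, $\sum_ku_k(1)^2e^{2\sigma|\xi_k|}\le2\sec^2(\sigma/2)$.*

*(b) For each $\iota>0$, $L_N-L\to0$ uniformly on $|\operatorname{Im}\zeta|\ge\iota$. The integral of $L_N-L$ over any bounded real interval also tends to 0.*

*(c) $L$ is continuous on $\mathbb C$, and $L(x)\le\pi|x|$ for real $x$.*

*Proof.* (a) For $0\le t<2\pi$, the nonnegative functions $y_n(t)=\sqrt n\tan^{n-1}(t/4)\sec^2(t/4)$ solve $y_n'=\alpha_ny_{n+1}+\alpha_{n-1}y_{n-1}$, with $y(0)=e_1$. The first $N$ of them therefore solve $y'=Hy$ plus a nonnegative term. Since $e^{tH}$ has nonnegative entries, $(e^{tH})_{11}\le\sec^2(t/4)$. Odd powers of $H$ have zero diagonal, so the left side is $\sum_ku_k(1)^2\cosh(t\xi_k)$. Take $t=2\sigma$.

(b) Counting closed walks gives
$$N^{-1}\operatorname{tr}(H/N)^{2\ell}\to\binom{2\ell}\ell\int_0^1(t/4)^{2\ell}dt,$$
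and the odd traces vanish. These are the moments of $\rho$. Hence the empirical distribution of the $\xi_k/N$ converges to $\rho$, as in Kuijlaars and Van Assche (1999). Stirling's formula gives
$$N^{-1}\log\{N^N/(\alpha_1\cdots\alpha_{N-1})\}\to1+\log4=-\int\log|y|\,\rho(y)\,dy.$$
Both claims follow. Indeed, the functions $y\mapsto\log|\zeta-y|$ with $|\operatorname{Im}\zeta|\ge\iota$ are uniformly Lipschitz, and the integral of $\log|x-y|$ over an interval of $x$ is continuous in $y$.

(c) Continuity holds because $\rho\in L^2$ has compact support. Conditioning on $U=t$ and using the potential of the arcsine law,
$$L(x)=\int_0^{\min(1,2|x|)}\operatorname{arcosh}(2|x|/t)\,dt\le\pi|x|.\qquad\square$$

The function
$$\tilde\rho(u)=\int_{-u}^u\frac{\rho(y)\,dy}{\sqrt{u^2-y^2}}=\int_{-\pi/2}^{\pi/2}\rho(u\sin\phi)\,d\phi$$
decreases continuously and strictly from $\infty$ to 0 on $(0,\infty)$, and it is integrable near 0. Let $b(t)$ be its inverse. Put $s_t(\zeta)=\sqrt{b(t)^2-\zeta^2}$, with nonnegative real part. For $\tau>0$ define
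$$W(\zeta)=\int_0^\tau\{s_t(\zeta)-b(t)\}\,dt,\qquad\Omega(\zeta)=\int_\tau^\infty\{\operatorname{Re}s_t(\zeta)-|\operatorname{Im}\zeta|\}\,dt.$$
The function $W$ is holomorphic off the real rays $|x|\ge b(\tau)$. Since $|s_t-b(t)|\le\min\{|\zeta|,|\zeta|^2/b(t)\}$,
$$|W(\zeta)|\le|\zeta|^2\int_0^\tau dt/b(t).\tag{A.4}$$

**Lemma 2.** *Let $\kappa=\kappa(2\tau)$. Then $\kappa=\int_\tau^\infty b(t)\,dt$, and*
$$L+\operatorname{Re}W=\kappa+\tau|\operatorname{Im}\zeta|-\Omega.\tag{A.5}$$
*Moreover, $0\le\Omega\le\kappa$, $\Omega$ is uniformly continuous, and $\Omega(x)=0$ for real $|x|\ge b(\tau)$.*

*Proof.* By Fubini's theorem, the expression maximized in (2.1) is $\int_0^{u/2}(\tilde\rho-\tau)$. Its maximum is attained at $u=2b(\tau)$ and equals $\int_0^\infty(\tilde\rho-\tau)_+=\int_\tau^\infty b$.

From $2(\operatorname{Re}s)^2=|s^2|+\operatorname{Re}s^2$ we get
$$|\operatorname{Im}\zeta|\le\operatorname{Re}s_t\le|\operatorname{Im}\zeta|+b(t).$$
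The integrand of $\Omega$ is also at most $b(t)^2/|\zeta|$. So $0\le\Omega\le\kappa$, and $\Omega$ is continuous and tends to 0 at infinity. It vanishes on the rays because its integrand does.

For nonreal $\zeta$,
$$\int_{|y|}^\infty\frac1{\sqrt{u^2-y^2}}\Big(1-\frac u{\sqrt{u^2-\zeta^2}}\Big)du=\frac12\log(1-\zeta^2/y^2).$$
To see this, use the antiderivative $\log(u+\sqrt{u^2-y^2})-\log(\sqrt{u^2-\zeta^2}+\sqrt{u^2-y^2})$. Integrate the identity against $\rho$, and write $\tilde\rho(u)=\int_0^\infty1\{u<b(t)\}\,dt$. The factor in parentheses is $O(\min(1,u^{-2}))$, so Fubini's theorem applies and gives
$$L(\zeta)=\int_0^\infty\{b(t)-\operatorname{Re}s_t(\zeta)+|\operatorname{Im}\zeta|\}\,dt.$$
Splitting this integral at $\tau$ gives (A.5). It extends to real $\zeta$ by continuity. $\square$

Lemma 2 shows that $\kappa$ is positive, continuous and decreasing. Since $\tilde\rho(u)\ge1/u$ for $u>1/2$,
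$$b(t)\ge1/t\qquad(0<t\le1).\tag{A.6}$$
So for $\Delta\le2$ the maximizer in (2.1) is at least 2. For $u\ge2$, with $X=U\cos(\pi U')$, the expression in (2.1) equals
$$1+\log(4u)-\frac{u\Delta}4+E\log\frac{1+\sqrt{1-X^2/u^2}}2.$$
The first three terms have maximum $\log(16/\Delta)$, at $u=4/\Delta$. The last lies between $-0.28\,EX^2/u^2$ and 0, and $EX^2=1/6$. This proves (2.2).

## B Proof of Theorem 1

### B.1 Construction of the weights

Let $B_n(q)=\{T_n(2q-1)-(-1)^n\}/(2q)$. This polynomial has degree $n-1$, and $B_1=1$. On $[0,1]$, $|B_n|\le n^2$ and $|B_n'|\le2n^4$.

**Lemma 3.** *Let $\tau,\varepsilon>0$. For large $m$ there are weights $R_\delta=\sum_{n=1}^mc_n(\delta)B_n$, smooth in $\delta$, with error $e^{-(\kappa(2\tau)-\varepsilon)m}$ on $[-\tau,\tau]$. If $\tau\le1$, then for each derivative order $k\ge0$,*
$$\sup_{|\delta|\le\tau}\sum_nn^32^n|c_n^{(k)}(\delta)|\le C_k.\tag{B.1}$$

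*Proof.* Put $N=m$, $b=b(\tau)$ and $\kappa=\kappa(2\tau)$.

*Step 1: a solution with small last coordinate.* Fix a small $\iota<b/4$, and let $x_N$ maximize $L_N$ on $[b-2\iota,b-\iota]$. Let $\mathcal U$ be the complement of the two half-strips $\{|\operatorname{Re}\zeta|\ge x_N,\ |\operatorname{Im}\zeta|\le\iota\}$. For $\iota$ small and $N$ large,
$$\Omega\le\varepsilon/4\quad\text{and}\quad L_N\ge L-\varepsilon/4\qquad\text{on }\partial\mathcal U.$$
The first bound follows from Lemma 2. On the horizontal sides, the second is Lemma 1(b). On the vertical sides, $L_N(\pm x_N+iy)\ge L_N(x_N)$, which is at least the average of $L_N$ on $[b-2\iota,b-\iota]$. Lemma 1(b) and the continuity of $L$ then give the bound.

Define
$$\varphi(\xi)=\frac{e^{-NW(\xi/N)}}{1-\xi^2/(bN)^2}\quad\text{for }\xi\in N\mathcal U,$$
and set $\varphi=0$ at the eigenvalues outside $N\mathcal U$. Put $v(\delta)=e^{i\delta H}\varphi(H)e_1$.

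By (A.3), $v_N(\delta)$ is the sum of the residues of $e^{i\delta\xi}\varphi(\xi)/M(\xi)$ in $N\mathcal U$. By (A.5), for $|\delta|\le\tau$ the modulus of this function at $\xi=N\zeta$ is at most
$$\exp\{N(-\kappa+\Omega+L-L_N)\}\big/|1-\zeta^2/b^2|.$$
For fixed $N$, this is $O(|\zeta|^{-2})$ at infinity in $\mathcal U$. Integrating over the boundary gives
$$\sup_{|\delta|\le\tau}|v_N(\delta)|\le CNe^{-(\kappa-\varepsilon/2)N}.\tag{B.2}$$

*Step 2: the approximation error.* Put $c_n=i^{n-1}v_n/\sqrt n$. These coefficients solve (A.2) for $n\le m$, with $c_{m+1}=0$. They are real: $\varphi$ is real and even on the spectrum, so $v(0)$ is real and supported on odd $n$.

Let $F_\delta(z)=qR_\delta(q)$ and $f=F_0$. By (A.1) and (A.2),
$$(\partial_\delta-\partial_z)F_\delta(z)=\tfrac m4c_m(\delta)\,qB_{m+1}(q).$$
Integrating the derivative of $u\mapsto F_u(z+\delta-u)$ from 0 to $\delta$ gives
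$$|F_\delta(z)-f(z+\delta)|\le Cm^3q\sup_{|u|\le\tau}|c_m(u)|.$$
With (B.2), this proves (2.3).

*Step 3: $R_0\to1$ in $C^1[0,1]$.* The function $-W$ is even and convex on $[-b,b]$ and vanishes at 0. By (A.5) and Lemma 1(c), $-W(b)=L(b)-\kappa\le\pi b-\kappa$. Hence $|\varphi(\xi_k)|\le Ce^{\sigma|\xi_k|}$, where $\sigma=\pi-\kappa/b<\pi$.

By (A.4), $\varphi$ is uniformly bounded on $|\xi|\le\sqrt N$. Its Taylor polynomial $\varphi_0$ of degree 11 therefore has constant term 1 and coefficient $O(N^{-\ell/2})$ in degree $\ell$. Treating $|\xi_k|\le\sqrt N/2$ and $|\xi_k|>\sqrt N/2$ separately,
$$|\varphi(\xi_k)-\varphi_0(\xi_k)|\le CN^{-6}\xi_k^{12}e^{\sigma|\xi_k|}.$$
Lemma 1(a) gives $\|(\varphi-\varphi_0)(H)e_1\|\le CN^{-6}$. The vector $\varphi_0(H)e_1-e_1$ is supported on the first 12 coordinates and tends to 0. Thus $\sum_nn^4|c_n(0)-1\{n=1\}|\to0$, which proves the claim. We may therefore take $R=R_0$ in the definition of weights.

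*Step 4: proof of (B.1).* Let $\tau\le1$. By (A.6), $b\ge1$, so every eigenvalue lies in $N\mathcal U$. Write
$$\Phi(\xi)=(i\xi)^ke^{i\delta\xi}\varphi(\xi)=\sum_\ell\Phi_\ell\xi^\ell,\qquad\text{so that}\qquad v^{(k)}(\delta)=\sum_\ell\Phi_\ell H^\ell e_1.$$
By (A.4) and (A.6), $|\Phi(\xi)|\le2|\xi|^ke^{3|\xi|/2}$ on $|\xi|\le2N/3$. For $\ell\ge1$, put $\ell'=\min(\ell,N)$. Cauchy's estimate at radius $2\ell'/3$ gives
$$|\Phi_\ell|\le2\ell^ke^{\ell'}(2\ell'/3)^{-\ell}.$$
Let $\|v\|_*=\sum_n2^n|v_n|$. Since $\|He_n\|_*\le\frac58\min(n+1,N)\|e_n\|_*$,
$$\|H^\ell e_1\|_*\le2(5/8)^\ell(\ell'+1)!\,(\ell')^{\ell-\ell'}.$$
By Stirling's formula, the product of these two bounds is at most $C\ell^{k+2}(15/16)^\ell$. The vector $H^\ell e_1$ is supported on $n\le\ell+1$, so summing over $\ell$ proves (B.1). $\square$

### B.2 The mean of the estimating function

Let $\mathcal F$ be generated by the center effects, the stage 1 data and the packages.

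**Lemma 4.** *Let $\theta,\theta^*\in\Theta$, and let the weights have error $\omega$ on a set containing $\delta_j(\theta)$. Then*
$$E\{\psi_j(\theta)\mid\mathcal F\}=\nu_j(t_g)+w_jd_j+O(\omega),$$
*where*
$$\nu_j(t)=\frac{f(\gamma_j+t)}{p_j}(p_j-\hat p_j),\qquad d_j=\lambda_j(\theta^*)-\lambda_j(\theta).$$
*Here $0\le w_j\le C$, and $w_j\ge c$ when $|\gamma_j|\le1$.*

*Proof.* Drop the subscripts and let $z=\gamma+\lambda+d$ be the true stage 2 log odds. The conditional mean is
$$qR_\delta(q)\{1-\hat p-\hat pe^{\lambda-z}\}.$$
Replacing $qR_\delta(q)$ by $f(z+\delta)$ changes it by at most $\omega\{q+e^\lambda(1-q)\}\le C\omega$. With $y=z+\delta=\gamma+t+d$, the result is
$$(1-\hat p)f(y)-\hat p\,e^te^{-y}f(y).$$
At $d=0$ this equals $\nu(t)$. The conditions on $R$ give
$$f'\ge\tfrac12\operatorname{expit}',\qquad(e^{-y}f)'\le-\tfrac12\operatorname{expit}',$$
and both derivatives are bounded. The mean value theorem in $d$ completes the proof. $\square$

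The ratio $f(\gamma_j+t)/p_j$ and its derivative in $t$ are uniformly bounded for bounded $t$, and $E\nu_j(t)=0$. Theorem 1 follows from Lemmas 3 and 4 with $\tau=\bar\Delta/2$ and $\theta=\theta^*$. $\square$

We record one more consequence. Let $D_g(\theta)$ be the average, or the expectation, of $w_jd_j$ in arm $g$. By convexity of $\mathcal A_g$,
$$D_g(\theta)=\bar w_g\{\eta^*-\eta+(\beta^*-\beta)^\top\tilde a_g\}$$
for some $\tilde a_g\in\mathcal A_g$, where $\bar w_g$ is the corresponding mean of the $w_j$. If $|\gamma_j|\le1$ for a fixed positive fraction of each arm, then $\bar w_g\ge c$. Assumption 3 and compactness then give
$$\|D(\theta)\|\ge c\|\theta-\theta^*\|.\tag{B.3}$$

## C Proof of Theorem 2

### C.1 The outer bound

Suppose a model with parameter $\theta'$ gives the true distribution of the data. Use weights with error $\omega$ on $[-\tau,\tau]$, where $2\tau\ge\Delta(\beta')$. By Lemma 4, $E\Psi(\theta')=O(\omega)$ in that model, while $E\Psi(\theta')=D(\theta')+O(\omega)$ in the true model. The two expectations coincide, so (B.3) gives $\|\theta'-\theta^*\|\le C\omega$.

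Taking $2\tau=\bar\Delta$ shows that all such $\theta'$ approach $\theta^*$ as $m\to\infty$, uniformly in $r$. For large $m$ we may therefore repeat the argument with $2\tau$ arbitrarily close to $\Delta(\beta^*)$. Continuity of $\kappa$ gives the outer bound. Small values of $m$ are covered by enlarging $C$.

### C.2 Three inequalities

**Lemma 5.** *Let $\tau,\varepsilon>0$. For all $N$ and $v\in\mathbb C^N$,*
$$\|v\|\le Ce^{(\kappa(2\tau)+\varepsilon)N}\int_{-\tau}^\tau|(e^{i\delta H}v)_N|\,d\delta.$$

*Proof.* For each fixed $N$ this holds with some constant, because the $\xi_k$ are distinct and $u_k(N)\ne0$. So let $N$ be large.

Write $\kappa=\kappa(2\tau)$. Choose $\tau'<\tau$ with $\kappa(2\tau')\le\kappa+\varepsilon$, and form $W$ with $\tau'$ in place of $\tau$. By (A.5) and Lemma 1(c), for real $x$,
$$L(x)+\operatorname{Re}W(x)\le\kappa+\varepsilon,\qquad\operatorname{Re}W(x)\ge-\pi|x|.\tag{C.1}$$

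Let $\operatorname{sinc}x=\sin x/x$ and $K(x)=\operatorname{sinc}\{(\tau-\tau')x/n_0\}^{n_0}$. Choose the integer $n_0\ge4$ so that $K\ge e^{-\varepsilon}$ on $[-1/2,1/2]$. Since $|M(Nx)|\le\{C(1+|x|)\}^N$, there is a constant $X\ge1$ with
$$|M(Nx)K(x)^N|\le x^{-2}\qquad(|x|\ge X).$$
On $[-X,X]$ we have $L_N\le L+\varepsilon$ for large $N$. This follows from $L_N(x)\le L_N(x+i\iota)$ and Lemma 1(b),(c).

Choose an integer $I$ such that the Riemann sum for $\operatorname{Re}W(x)$ at the points $t_l=l\tau'/I$, $1\le l\le I$, is within $\varepsilon$ of it on $[-X,X]$. This is possible because the integrand is continuous and bounded by $X$.

Fix $k$ and define
$$G(\xi)=K(\xi/N)^N\prod_{l=1}^Ie^{-N\tau'b(t_l)/I}\,g_l\Big(\frac{N\tau'}Is_{t_l}(\xi/N)\Big),$$
where each $g_l(w)$ is either $\cosh w$ or $\sinh(w)/w$. Both choices are even in $w$, so $G$ is entire of exponential type at most $\tau$. Both satisfy $|g_l(w)|\le e^{\operatorname{Re}w}$ for $\operatorname{Re}w\ge0$.

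At $\xi=\xi_k$, each argument $w$ is real or purely imaginary and has size $O(N)$. We can therefore choose $g_l$ so that $|g_l(w)|\ge e^{\operatorname{Re}w}/(CN)$ there. By (C.1), for large $N$,
$$|G(\xi_k)|\ge e^{-\pi|\xi_k|-3\varepsilon N}.$$
Also $|MG|\le e^{(\kappa+3\varepsilon)N}$ on $[-NX,NX]$, and $|MG|\le(N/\xi)^2$ on the rest of $\mathbb R$.

Put $F(\xi)=M(\xi)G(\xi)/(\xi-\xi_k)$. Bounding $F$ near $\xi_k$ by the derivative of $MG$ gives $\|F\|_1\le CNe^{(\kappa+3\varepsilon)N}$. The function $F$ vanishes at all other eigenvalues, so by (A.3),
$$\int_{-\tau}^\tau\check F(\delta)(e^{i\delta H}v)_N\,d\delta=F(\xi_k)u_k(N)\,u_k^\top v=\frac{G(\xi_k)}{u_k(1)}\,u_k^\top v.$$
Lemma 1(a) gives $|u_k(1)|\le Ce^{-(\pi-\varepsilon)|\xi_k|}$. Combining these bounds and summing over $k$ proves the lemma with $7\varepsilon$ in place of $\varepsilon$. $\square$

Write $\operatorname{osc}f=\sup f-\inf f$.

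**Lemma 6.** *Let $\tau,\varepsilon>0$, and let $f$ be real and analytic as a function of $q\in[0,1]$. Let $E_f(\delta)$ be the uniform distance from $f(\cdot+\delta)$ to $\mathcal V_m$. Then, with $C$ independent of $f$,*
$$\operatorname{osc}f\le Ce^{(\kappa(2\tau)+\varepsilon)m}\int_{-\tau}^\tau E_f(\delta)\,d\delta.$$

*Proof.* Call the integral $\mathcal E$, and take $N=m+1$. The coefficients of $f(\cdot+\delta)$ satisfy $|c_n(\delta)|\le2E_f(\delta)$ for $n>m$. The vector $v=(v_1,\dots,v_N)$ solves $v'=iHv+i\alpha_Nv_{N+1}e_N$. Since $e^{i\delta H}$ is unitary,
$$\|v(\delta)-e^{i\delta H}v(0)\|\le CN^{3/2}\mathcal E\qquad(|\delta|\le\tau).$$
Also $\int_{-\tau}^\tau|v_N|\le2\sqrt N\mathcal E$. Lemma 5 now gives $\|v(\delta)\|\le Ce^{(\kappa(2\tau)+\varepsilon/2)m}\mathcal E$ for all $|\delta|\le\tau$.

Choose $\delta$ with $E_f(\delta)\le\mathcal E/(2\tau)$. The best approximation of $f(\cdot+\delta)$ has coefficients within $2E_f(\delta)$ of the $c_n(\delta)$. Therefore
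$$\operatorname{osc}f\le2\sum_{n=1}^m|c_n(\delta)|+(4m+2)E_f(\delta),$$
which proves the lemma. $\square$

**Lemma 7.** *For $\varepsilon,\bar d>0$ there are $\Gamma,C$ with the following property. If $\Xi=Q_1(\cdot+d_1)-Q_2(\cdot+d_2)$, with $Q_1,Q_2\in\mathcal V_m$ and $|d_1|,|d_2|\le\bar d$, then*
$$\|\Xi\|_\infty\le Ce^{\varepsilon m}\int_{-\Gamma}^\Gamma|\Xi(z)|\,dz.$$

*Proof.* As a function of $q$, $\Xi$ is a polynomial $\Pi$ of degree at most $2m$ divided by $\prod_{l=1}^2\{1+(e^{d_l}-1)q\}^m$. On an interval $I\subset[0,1]$ of length $\iota$, this denominator varies by a factor at most $e^{Cm\iota}$.

Let $I'$ be the concentric interval of length $\iota/(1+\iota)$. Then
$$\sup_I|\Pi|\le T_{2m}(1+\iota)\sup_{I'}|\Pi|\le e^{2m\sqrt{2\iota}}\,\frac{(2m+1)^2}{|I'|}\int_{I'}|\Pi|.$$
The last step uses the Legendre expansion of $\Pi$ on $I'$. Finally, $I'\subset[\iota^2/4,1-\iota^2/4]$ and $dq\le dz$. Take $\iota$ small and $\Gamma=\log(4/\iota^2)$. $\square$

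### C.3 The inner bound

Keep $\eta^*$ and the center effect distributions, and replace $\beta^*$ by a nearby $\beta'$. The control arm is unaffected. Fix an intervention arm, with feasible set $\mathcal A$ and center effect density $\pi_\gamma$. Write $\lambda(a)=\eta^*+\beta^{*\top}a$ and $\lambda'(a)=\eta^*+\beta'^\top a$.

*Step 1: comparing packages.* Let $a\mapsto Q_a\in\mathcal V_m$ be integrable and let $a_0\in\mathcal A$. Put $f=Q_{a_0}(\cdot+\lambda'(a_0))$ and $\Xi_a=Q_a(\cdot+\lambda'(a))-f$. We claim that, for $\beta'$ in a fixed neighborhood of $\beta^*$,
$$\int_{\mathcal A}\operatorname{osc}Q_a\,da\le Ce^{(\kappa+\varepsilon)m}\int_{\mathcal A}\|\Xi_a\|_\infty\,da.\tag{C.2}$$

Choose $\tau<\Delta(\beta^*)/2$ with $\kappa(2\tau)<\kappa+\varepsilon/2$. Choose an interior point $x$ of $\mathcal K$ with $\beta^{*\top}x>\tau$. For $y$ in a small ball around 0 and $\beta'$ near $\beta^*$, the segment $\{ux+y:|u|\le1\}$ lies in $\mathcal K$, and its image under $\beta'$ covers $[-\tau,\tau]$. Averaging over $y$ shows that every measurable $E\ge0$ satisfies
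$$\int_{-\tau}^\tau E(\delta)\,d\delta\le C\int_{\mathcal K}E(-\beta'^\top a)\,da.$$
Apply this with $E=E_{\tilde f}$, where $\tilde f=f(\cdot-\lambda'(\bar a_g))$. We have $E_{\tilde f}(-\beta'^\top a)\le\|\Xi_{\bar a_g+a}\|_\infty$, so Lemma 6 bounds $\operatorname{osc}f$ by the right side of (C.2). The claim follows from $\operatorname{osc}Q_a\le\operatorname{osc}f+2\|\Xi_a\|_\infty$.

*Step 2: a bounded functional.* Fix $s\in\{0,\dots,r\}$, and put $\mu_s(\gamma)=\pi_\gamma(\gamma)\Pr(S=s\mid\gamma)$. Take $\Gamma$ from Lemma 7. Consider the subspace of $L^1([-\Gamma,\Gamma]\times\mathcal A)$ formed by the functions
$$F(\gamma,a)=Q_a(\gamma+\lambda'(a))-F_0(\gamma),\qquad F_0\in L^1[-\Gamma,\Gamma].$$
Given such an $F$, choose $a_0$ for which $\|F(\cdot,a_0)\|_1$ is at most its average over $\mathcal A$. On $[-\Gamma,\Gamma]$ we have $\Xi_a=F(\cdot,a)-F(\cdot,a_0)$. Lemma 7 and (C.2) give
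$$\int_{\mathcal A}\operatorname{osc}Q_a\,da\le Ce^{(\kappa+2\varepsilon)m}\|F\|_1.$$
Define
$$\Lambda(F)=\int_{\mathcal A}\int_{\mathbb R}\{Q_a(\gamma+\lambda(a))-Q_a(\gamma+\lambda'(a))\}\,\mu_s(\gamma)h(a\mid\gamma,s)\,d\gamma\,da.$$
Since $|Q_a'|\le m^2\operatorname{osc}Q_a$ and $h\le h_1$,
$$|\Lambda(F)|\le C\|\beta'-\beta^*\|e^{(\kappa+3\varepsilon)m}\|F\|_1.$$
In particular, $\Lambda(F)$ does not depend on the representation of $F$.

*Step 3: changing the feedback.* By the Hahn–Banach theorem, $\Lambda(F)=\iint F\phi_s$ for a function $\phi_s$ on $[-\Gamma,\Gamma]\times\mathcal A$ with
$$\|\phi_s\|_\infty\le C\|\beta'-\beta^*\|e^{(\kappa+3\varepsilon)m}.$$
Extend $\phi_s$ by zero and set
$$h'(a\mid\gamma,s)=h(a\mid\gamma,s)+\phi_s(\gamma,a)/\mu_s(\gamma).$$
Taking $Q_a=0$ shows that $\int\phi_s\,da=0$ for almost every $\gamma$. On $[-\Gamma,\Gamma]$ we have $\mu_s\ge ce^{-Cr}$. So $h'$ is a conditional density whenever $\|\beta'-\beta^*\|\le ce^{-(\kappa+3\varepsilon)m-Cr}$, with $c$ small enough.

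Taking $F_0=0$ shows that, for almost every $a$ and every $Q\in\mathcal V_m$,
$$\int Q(\gamma+\lambda'(a))\,\mu_sh'\,d\gamma=\int Q(\gamma+\lambda(a))\,\mu_sh\,d\gamma.$$
The probability of each stage 2 outcome sequence belongs to $\mathcal V_m$. Carrying out the construction for every $s$ and every intervention arm therefore gives a model with effect $\beta'$ and exactly the true distribution of the data. Since $\varepsilon$ was arbitrary, Theorem 2 follows. $\square$

## D Proof of Theorem 3

Let $\tau>0$, $\varrho=\tanh(\tau/4)$, $x=\tanh(z/2)$ and $y=1/x$. The functions $Q(z\mp\tau)$ with $Q\in\mathcal V_m$ are exactly the real rational functions of $y$ whose only pole is at $\pm\tanh(\tau/2)$ and has order at most $m$.

The map $y=2w/(1+w^2)$ sends the unit disc conformally onto the complement of the real rays $|y|\ge1$. It sends $\pm\varrho$ to the two poles. Put
$$B(w)=\frac{w^2-\varrho^2}{1-\varrho^2w^2}.$$
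Let $\mathcal C$ be the image in the $y$-plane of the boundary of a half-disc $\{|w|\le w_0,\ \operatorname{Re}w\ge0\}$, with $w_0<1$ close to 1. This contour encloses only the positive pole and stays away from the rays. Since $-B(iu)=(u^2+\varrho^2)/(1+\varrho^2u^2)$, we have $|B|\ge\varrho^2$ on $\mathcal C$, with equality only at $w=0$. The estimates below are locally uniform in $\tau>0$.

*Inner bound.* Let $\Xi=Q_1(z-\tau)-Q_2(z+\tau)$ with $Q_1,Q_2\in\mathcal V_m$. The maximum principle, applied to $\Xi B^m$ in the disc, gives $|\Xi|\le\varrho^{-2m}\|\Xi\|_\infty$ on $\mathcal C$. Up to an additive constant, $Q_1(z-\tau)$ is the principal part of $\Xi$ at the positive pole, namely
$$\Pi_\Xi(x)=\frac1{2\pi i}\oint_{\mathcal C}\Xi(\zeta)\frac x{1-\zeta x}\,d\zeta.$$
Hence $\operatorname{osc}Q_1+\operatorname{osc}Q_2\le C\varrho^{-2m}\|\Xi\|_\infty$. With $\tau=\Delta(\beta')/2$, this is (C.2) for counting measure on the two packages, with exponent $2\log\coth\{\Delta(\beta^*)/8\}$. Steps 2 and 3 of Appendix C.3 apply unchanged.

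*Outer bound.* Take $\Xi=(-\varrho^2)^m(B^m+B^{-m})$. It is invariant under $w\mapsto1/w$, so it is rational in $y$, with poles of order $m$ at $\pm\tanh(\tau/2)$ and no others.

On $\mathcal C$, $\Xi=(-\varrho^2/B)^m+O(\varrho^{2m})$. On the vertical part of $\mathcal C$, $-\varrho^2/B$ is positive and has a nondegenerate maximum 1 at $y=0$. Laplace's method gives $\sqrt m\,\Pi_\Xi(x)\to c_0x$ for a real $c_0\ne0$, uniformly on a complex neighborhood of $[-1,1]$. Therefore
$$f=\sqrt m\,\{\Pi_\Xi(x)-\Pi_\Xi(-1)\}/(2c_0)$$
has the form $qR(q)$ with $R\to1$ in $C^1[0,1]$.

The function $f$ has only the positive pole. Subtracting $\sqrt m\,\{\Xi-\Xi|_{x=-1}\}/(2c_0)$ from it leaves only the negative pole. Both functions vanish at $q=0$.

For $x\in[-1,1]$ we have $B^m+B^{-m}=2T_m\{(B+B^{-1})/2\}$, where $(B+B^{-1})/2$ is a fixed smooth function of $x$ with values in $[-1,1]$. The subtracted term is thus at most $Cm^{5/2}\varrho^{2m}q$ in absolute value. We obtain weights with error $Cm^{5/2}\varrho^{2m}$ on $\{-\tau,\tau\}$.

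As in Appendix C.1, the weights of Lemma 3 first confine any equivalent $\theta'$ to a small neighborhood of $\theta^*$. The new weights, with $\tau=\Delta(\beta')/2$, then give the outer bound. $\square$

## E Proofs of Theorems 4 and 5

### E.1 Upper bound in Theorem 4

Use Lemma 3 with $\tau=\bar\Delta/2\le1$, and write $\omega=e^{-(\kappa-\varepsilon)m}$. Small values of $m$ are covered by compactness of $\Theta$. We have
$$T_n(2q-1)=\sum_{l=0}^n(-1)^{n-l}\binom{2n}{2l}q^l(1-q)^{n-l}.$$
The entropy bounds for binomial coefficients give $\binom{2n}{2l}\le(n+1)2^n\binom nl$. Subtracting $(-1)^n$ and dividing by $2q$ shows that $B_n(q)$ is the mean of a function of $n-1$ Bernoulli($q$) variables bounded by $n(n+1)2^n$.

By (2.4), $\psi_j(\theta)$ is therefore a sum of U-statistics of orders $n\le m$, with kernels bounded by $Cn^22^n|c_n(\delta_j)|$. Its derivatives in $\theta$ have the same form, with derivatives of $c_n$. By (B.1), conditionally on $\mathcal F$,
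$$\|\psi_j(\theta)-E\{\psi_j(\theta)\mid\mathcal F\}\|_4\le Cm^{-1/2},\tag{E.1}$$
and the same holds for each derivative of order at most $P+1$.

The supremum of a smooth function on $\Theta$ is bounded by a constant times the sum of the $L^1$ norms of its derivatives of orders 0 through $P+1$. Conditional independence across centers thus gives
$$E\sup_\Theta\|\Psi-E(\Psi\mid\mathcal F)\|\le C(Jm)^{-1/2}.$$
The $\nu_j(t)$ are independent and centered, and they and their first derivatives have variance at most $C/r$. The same argument in the single variable $t$ bounds the expected supremum of their arm averages by $C(Jr)^{-1/2}$. By Lemma 4,
$$E\sup_\Theta\|\Psi-D\|\le C\{(Jr)^{-1/2}+\omega\}.$$
Since $D(\theta^*)=0$ and $\hat\theta$ minimizes $\|\Psi\|$, we have $\|D(\hat\theta)\|\le2\sup_\Theta\|\Psi-D\|$. Inequality (B.3) completes the upper bound.

### E.2 Lower bound in Theorem 4

First fix $A_j=\bar a_g$, $\gamma_j=0$ and an interior $\theta^*$. Change $\beta^*$ by a vector $x$ of length $c(Jr)^{-1/2}$, and change $\gamma_j$ to $-x^\top\bar a_g$. The stage 2 distribution is unchanged, and the Kullback–Leibler divergence of stage 1 is at most $Cc^2$. For small $c$, the two-point testing bound gives $\mathcal R\ge c'(Jr)^{-1/2}$.

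Next choose an interior $\theta^*$ with $\kappa(\Delta(\beta^*))\le\kappa+\varepsilon/2$. Draw the center effects independently from a normal distribution with $\Pr(|\gamma_j|>1)\le1/10$, and draw the packages uniformly. Appendix C.3 gives a second model with the same center effect distribution and the same distribution of all the data, whose effect is at distance
$$d=ce^{-(\kappa+\varepsilon)m-Cr}$$
from $\beta^*$. Under one of the two models, any estimator errs by at least $d/2$ with probability at least $1/2$.

Reduce the normal variance, if necessary, so that $\Pr(|\gamma_j|>1)\le1/\{10(P+1)\}$. By Markov's inequality and a union bound over arms, the center effects then violate the condition defining $\mathcal R$ with probability at most $1/5$. Conditioning on the center effects gives $\mathcal R\ge(1/2-1/5)d/2$.

Combining the two bounds proves the lower bound. The consequences stated in Theorem 4 follow by letting $\varepsilon$ tend to 0. $\square$

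### E.3 Proof of Theorem 5

Choose $\varepsilon$ so small that $\sqrt{Jr}\,\omega\to0$, and put $X_j=\sqrt r\,\psi_j(\theta^*)$. These variables are independent. Lemma 4 and (E.1) give $EX_j^4\le C$ and $\max_j|EX_j|=o(J^{-1/2})$. When $|\gamma_j|\le1$ and $J$ is large,
$$\operatorname{Var}X_j\ge r\operatorname{Var}E\{\psi_j(\theta^*)\mid\mathcal F\}\ge c.$$
This covers at least half of each arm. Lyapunov's theorem therefore applies to each arm sum. By Chebyshev's inequality, $\sum X_j^2/\sum\operatorname{Var}X_j\to1$ in probability within each arm. The arms are independent, and Slutsky's theorem completes the proof. $\square$
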